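\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{^{\intercal}}

\title{\LARGE\bf How Often Must T-PFC Replan?\\ A Doubly Logarithmic Law on Curved Manifolds of Optimal Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear perturbation feedback around a unique nondegenerate optimal plan is near-optimal under small noise without replanning. We determine how much replanning is needed when the optimal plans instead form a nondegenerate compact manifold of dimension $m\ge1$, parametrized by the initial control. We consider unconstrained continuous-time systems with a constant input matrix and actuator noise of size $\ep$ matched to the control cost. For a version of T-PFC with $k$ replans, the loss against the stochastic optimum is at most $m2^{-k-1}\ep^2\log(1/\ep)+O(\ep^2)$. If the nonlinearity of the drift is actuated and the manifold is curved in every tangent direction, no choice of nominals, gains and replanning triggers improves the leading constant. In that case $\log_2\log(1/\ep)+O(1)$ replans are necessary and sufficient for a loss of order $\ep^2$.
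\end{abstract}

\section{INTRODUCTION}
A robot under uncertainty can recompute its plan continually, as in nonlinear Model Predictive Control (NMPC), or it can track one plan with linear feedback and recompute only occasionally. Trajectory-optimized Perturbation Feedback Control (T-PFC), due to Parunandi and Chakravorty \cite{tpfc}, takes the second route, and its authors ask whether NMPC is needed at all. Their algorithm replans, but their analysis concerns a single plan. This leaves a quantitative question: \emph{what does each replan gain, and how many are needed?}

Near a unique nondegenerate plan, replanning does not improve the order of the loss. But symmetric tasks, such as flying around a spherical obstacle straight ahead, can have a continuum of optimal plans. The Riccati equation of T-PFC then blows up at the initial time, and a good controller saves effort by letting the noise select the plan. A linear law can follow this selection only along a tangent space of the family of plans. The curvature of the family therefore limits how long one law remains useful.

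For matched actuator noise and a nondegenerate manifold of plans (Section III), this paper contributes the following: (a) a T-PFC schedule for which each replan halves the leading term of the loss bound; (b) under actuated nonlinearity and a curvature condition, a matching lower bound over all piecewise affine policies with arbitrary triggers, and under analyticity in place of curvature, the order $\log\log(1/\ep)$ for the number of replans; and (c) an explicit problem on which NMPC has loss $O(\ep^2)$, which no fixed number of replans attains.

\section{RELATED WORK}
Fleming \cite{fleming} showed that the deterministic feedback law is $O(\ep^4)$-optimal in regions of strong regularity. Fourth-order results for NMPC appear in \cite{mohamed,messerer}. The same order is stated for perturbation feedback in \cite{shell}, where cost-triggered replanning is studied experimentally. These results expand around one nondegenerate trajectory and do not cover our setting.

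Outside such regions the stochastic and deterministic \emph{values} can differ by a multiple of $\ep^2\log(1/\ep)$. An example is already in \cite{fleming}, and Chaintron and Daudin \cite{cd} proved that this is the worst-case rate for quadratic Hamiltonians. Kappen \cite{kappen} described delayed choice in symmetric tasks using the path-integral representation that we also use. Laplace asymptotics with a manifold of minimizers go back to Ellis and Rosen \cite{er}. Part (a) of our theorem is of this classical kind, and we claim no novelty for it. Those works do not restrict the form of the controller.

Doubly exponential schedules are known for re-solving linear programs in resource allocation \cite{bw,lwz} and for batched bandits \cite{batch}, and our schedule is of that family. Here the doubling comes from curvature. To our knowledge, neither the trade-off between loss and replans proved below nor a diverging lower bound on the number of replans was known for small-noise perturbation feedback.

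\section{PROBLEM FORMULATION AND PRELIMINARIES}
\subsection{System description}
The state $x_t\in\R^n$ and the control $u_t\in\R^d$ obey
\begin{equation}
dx_t=f(x_t)\,dt+B(u_t\,dt+\ep\,dw_t),\qquad x_0=0,\quad 0\le t\le1, \label{sys}
\end{equation}
where $w$ is a standard Brownian motion, $B$ is injective, and $f$ is smooth and globally Lipschitz. The choice $B=I$ gives the isotropic process noise of \cite{tpfc}.

\subsection{Stochastic optimal control with a replanning budget}
Let $l,\phi\ge0$ be smooth with at most quadratic growth. The cost is
\[
J(u)=\E\Big[\phi(x_1)+\int_0^1\big(l(x_t)+\tfrac12|u_t|^2\big)dt\Big],
\]
and $J^\ep$ is its infimum over progressively measurable controls.

A \emph{$k$-replan policy} has stopping times $0=\tau_0\le\dots\le\tau_{k+1}=1$ of the right-continuous filtration $(\F_t)$ of the state. On $[\tau_j,\tau_{j+1})$ it applies
\[
u_t=\alpha_j(t)+K_j(t)x_t,
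\]
where the bounded measurable functions $\alpha_j,K_j$ are determined by the path up to $\tau_j$. Everything may depend on $\ep$, and no uniform bound on the gains is imposed. T-PFC and the LQR and ILQG tracking laws compared in \cite{tpfc} have this form whenever their gains are finite and they replan at most $k$ times. Let $\Delta_k(\ep)$ be the infimum of $J(u)-J^\ep$ over $k$-replan policies.

\subsection{Definitions}
Let $\Omega$ be the space of continuous paths $h:[0,1]\to\R^d$ with $h_0=0$ and supremum norm $\|h\|$. Let $H\subset\Omega$ be the Cameron--Martin space, with $\langle v,h\rangle=\int\dot v\cdot dh$. When $\dot v$ is $C^1$, integration by parts defines this pairing for all $h\in\Omega$.

The input $h_t=\int_0^tu\,ds+\ep w_t$ and the state determine each other causally through $dx=f(x)dt+B\,dh$. Put $\Phi(h)=\phi(x_1)+\int_0^1l(x_t)dt$. This functional is smooth on $\Omega$, has at most quadratic growth, and has derivatives bounded on bounded sets. The deterministic problem is to minimize $I(h)=\Phi(h)+\frac12\|h\|_H^2$. Its value is $\bar J$, and its set of minimizers, the \emph{plans}, is $M$. A plan $\mu$ has control $\bar u^\mu=\dot\mu$, state $\bar x^\mu$, and co-state $G$, with
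\begin{equation}
\bar u^\mu=-B\tr G,\qquad -\dot G=\nabla l(\bar x^\mu)+A\tr G,\qquad G_1=\nabla\phi(\bar x^\mu_1), \label{pmp}
\end{equation}
where $A_t=Df(\bar x_t^\mu)$. We use two assumptions.

\noindent\textbf{(A1) Nondegenerate manifold of plans.} $M$ is a smooth compact submanifold of $H$ without boundary, of dimension $m\ge1$. For each $\mu\in M$ we have $\ker D^2I(\mu)=T_\mu M$. The map $\mu\mapsto\bar u_0^\mu$ is an embedding, with image $M_0\subset\R^d$.

\noindent\textbf{(A2) Actuated nonlinearity.} The second derivatives of $f$ lie in the range of $B$.

If $B$ is invertible, then (A2) holds, and so does the embedding condition, because $\bar u_0^\mu$ determines the solution of (\ref{pmp}). Assumption (A2) also holds for every linear system.

We say that $M_0$ has \emph{type $p$}, for an integer $p\ge2$, if the following holds. For each $y\in M_0$ and each unit vector $v$, some smooth function $\psi$ vanishing on $M_0$ near $y$ has $\partial_v^i\psi(y)\ne0$ for some $1\le i\le p$. Type 2 means that the second fundamental form satisfies $\mathrm{II}(v,v)\neq0$ for every unit tangent $v$. Every submanifold of a sphere has type 2.

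Assume (A1) from now on. By (\ref{pmp}), $\bar x^\mu_t$ and $\bar u^\mu_t$ are smooth in $(t,\mu)$. Give $M$ the Riemannian metric of $M_0$, the normalized volume $d\mu$, and the distance $\mathsf d(\mu,\nu)=|\bar u_0^\mu-\bar u_0^\nu|$. Write $\ell=\log(1/\ep)$. Throughout, $\ep$ is small, and $c,C>0$ depend only on the problem data, never on $\ep$ or $k$.

The T-PFC gain of a plan is $K^\mu_t=-B\tr P_t$, where
\begin{equation}
-\dot P=A\tr P+PA+S-PBB\tr P,\qquad P_1=\nabla^2\phi,\qquad S=\nabla^2l+\textstyle\sum_iG^{(i)}\nabla^2f^{(i)}. \label{ric}
\end{equation}
This is the continuous-time form of the recursion in \cite{tpfc}.

Finally, let $R(\mu,h)=\Phi(h)-\Phi(\mu)-D\Phi(\mu)(h-\mu)$, so that $|R(\mu,h)|\le C\|h-\mu\|^2$. Stationarity gives $D\Phi(\mu)=-\langle\mu,\cdot\rangle$. Hence, path by path and for every $\mu\in M$,
\begin{equation}
\Phi(h)+\tfrac12\int_0^1|u|^2dt=\bar J+R(\mu,h)+\tfrac12\int_0^1|u-\bar u^\mu|^2dt-\ep\langle\mu,w\rangle. \label{id}
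\end{equation}

\section{A HALVING PRINCIPLE FOR REPLANNING}
\noindent\textbf{Theorem 1: Halving.} \emph{Assume (A1), and put $\gamma_k=m2^{-k-1}\log(1/\ep)$. For all small $\ep$ and all $k\ge0$:}

(a) \emph{$J^\ep=\bar J-m\ep^2\log(1/\ep)+O(\ep^2)$.}

(b) \emph{$\Delta_k(\ep)\le\ep^2(\gamma_k+C)$.}

(c) \emph{If (A2) holds and $M_0$ has type 2, then $\Delta_k(\ep)\ge\ep^2\big(\gamma_k-C\log(2+\gamma_k)\big)$.}

(d) \emph{If (A2) holds and $M_0$ has type $p>2$, then the bound in (c) holds with $\gamma_k$ replaced by $\frac m2p^{-k-1}\log(1/\ep)$.}

\medskip
\noindent\textbf{Corollary 1.} \emph{Assume (A1) and (A2), and fix a sufficiently large constant $\lambda$. The least $k$ with $\Delta_k(\ep)\le\lambda\ep^2$ is $\log_2\log(1/\ep)+O(1)$ if $M_0$ has type 2. It is $\Theta(\log\log(1/\ep))$ whenever $f,l,\phi$ are real analytic.}

\medskip
The corollary follows from (b)--(d), because analytic data give finite type (see the Appendix). The proof of the theorem has three parts.
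\begin{itemize}
\item \emph{Step A} expresses the loss as a relative entropy and compares the optimal law with a mixture of open-loop plans.
\item \emph{Step B} shows that each affine phase makes the path more predictable than it is under the optimal law. This gives (c) and (d).
\item \emph{The construction} in Section V, which is independent of both steps, gives a $k$-replan policy with
\begin{equation}
J(u)\le\bar J-m\ep^2\ell+\ep^2(\gamma_k+C). \label{upper}
\end{equation}
\end{itemize}

\noindent\textbf{Step A.} Let $\mathsf W$ be the law of $\ep w$. Define
\[
Z=\int e^{-\Phi/\ep^2}d\mathsf W,\qquad d\mathsf P^*=Z^{-1}e^{-\Phi/\ep^2}d\mathsf W.
\]
Let $\mathsf Q$ be the law of $\mu+\ep w$, where $\mu$ is uniform on $M$ and independent of $w$. The next lemma is proved in the Appendix.

\medskip
\noindent\textbf{Lemma 1.} \emph{For $\ep^2\le t\le1$ and $\cA\in\F_t$,}
\[
Z\,\mathsf P^*(\cA)\le C\ep^{-m}e^{-\bar J/\ep^2}\big(\mathsf Q(\cA)+e^{-c/t}\big).
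\]

If $\mathsf P$ is the law of $h$ under a control $u$, F\"ollmer's inequality \cite{lehec} states that $\ep^2\KL(\mathsf P\|\mathsf W)\le\frac12\E\int|u|^2dt$. Thus
\[
J(u)\ge-\ep^2\log Z+\ep^2\KL(\mathsf P\|\mathsf P^*).
\]
Lemma 1 with $\cA=\Omega$, and (\ref{upper}) with $k=\lceil\log_2\ell\rceil$, now give
\[
\bar J-m\ep^2\ell-C\ep^2\le-\ep^2\log Z\le J^\ep\le\bar J-m\ep^2\ell+C\ep^2.
\]
This proves (a), and (b) follows from (\ref{upper}). We also obtain, for $t$ and $\cA$ as in Lemma 1,
\begin{equation}
J(u)-J^\ep\ge\ep^2\big(\KL(\mathsf P\|\mathsf P^*)-C\big),\qquad \mathsf P^*(\cA)\le C\big(\mathsf Q(\cA)+e^{-c/t}\big). \label{kl}
\end{equation}

\noindent\textbf{Step B.} Assume (A2) and type $p\ge2$. The map $\mu\mapsto\bar x^\mu_t/t$ extends smoothly to $t=0$, where it equals $f(0)+B\bar u_0^\mu$. For small $t$ it is therefore an embedding, with image $N_t$, and
\begin{equation}
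ct\,\mathsf d(\mu,\nu)\le|\bar x^\mu_t-\bar x^\nu_t|\le Ct\,\mathsf d(\mu,\nu). \label{bil}
\end{equation}
Curvature enters through the following lemma, also proved in the Appendix.

\medskip
\noindent\textbf{Lemma 2.} \emph{For small $t$, every Gaussian vector $\xi\in\R^n$ and all $\rho,r>0$,}
\[
\Pr\big(\mathrm{dist}(\xi,N_t)\le\rho,\ |\xi-\E\xi|>r\big)\le C\big((\rho^{1/p}+\rho)/r\big)^{1/2}.
\]

\emph{Scales.} Put $\bar\ell=2\ell$ if $p=2$, and $\bar\ell=\ell$ if $p>2$. Define
\[
D=\lfloor p^{-k}(\bar\ell-7\log\bar\ell)\rfloor,\qquad \Lambda_j=p^jD\quad(0\le j\le k).
\]
With $Y=p^{-k}\bar\ell$ we have $p^{-k}\log\bar\ell\le\log(2+Y)+1$, so $Y-C\log(2+Y)\le D\le Y$. If $D$ is below a fixed constant, (c) and (d) follow from $\Delta_k\ge0$. It therefore suffices to prove, for large $D$ and every $k$-replan policy, that
\begin{equation}
\KL(\mathsf P\|\mathsf P^*)\ge\frac{mD}{2p}-C\log D. \label{goal}
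\end{equation}

For integers $b\ge0$ put $\theta_b=\ep^2e^b$ and $\xi_b=x_{\theta_b}/\theta_b$. Then
\begin{equation}
\theta_{\Lambda_k}\le\bar\ell^{-7}\le\Lambda_k^{-7},\qquad\text{and}\quad\theta_{\Lambda_k}\le\ep\Lambda_k^{-7}\ \text{ if }p>2. \label{short}
\end{equation}
The \emph{level} of a time $s$ is the least integer $a\ge0$ with $s\le\theta_a$. A path is \emph{regular up to $t$} if some $\mu\in M$, called a witness, satisfies
\[
|x_s-\bar x_s^\mu|\le(D+a)\,\theta_ae^{-a/2}\quad\text{for all }s\le t,\text{ where $a$ is the level of }s.
\]
Under $\mathsf Q$, Gronwall's inequality gives $|x_s-\bar x^\mu_s|\le C\ep\sup_{s'\le s}|w_{s'}|$. Since $\theta_ae^{-a/2}=\ep\sqrt{\theta_a}$, a union bound over levels gives
\begin{equation}
\mathsf Q(\text{not regular up to }\theta_{\Lambda_k})\le Ce^{-cD^2}. \label{reg}
\end{equation}
In the next two lemmas, $\Lambda$ is any of the $\Lambda_j$, and $r_b=\Lambda^7e^{-b/(2p)}$.

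\medskip
\noindent\textbf{Lemma 3: An affine phase is predictable.} \emph{Fix a time $\tau$ of level $a\le\Lambda$, the path up to $\tau$, and an affine law that runs from $\tau$ on without replanning. There are points $c_a,\dots,c_\Lambda$, depending measurably on these data, such that the event}
\[
\mathcal E=\{\text{for some }a\le b\le\Lambda,\text{ the path is regular up to }\theta_b\text{ and }|\xi_b-c_b|>r_b\}
\]
\emph{has probability at most $C/\Lambda$.}

\emph{Proof.} We build a Gaussian process $\tilde x$ with the same past and the same feedback, successively on $[\tau,\theta_a],[\theta_a,\theta_{a+1}],\dots$. On the interval that begins at $s_0$, choose a plan $\nu$ measurably to minimize $|\bar x^\nu_{s_0}-\E\tilde x_{s_0}|$, and replace $f$ by its linearization along $\bar x^\nu$. These choices are deterministic given the data, so $\tilde x$ is Gaussian. Set $c_b=\E\tilde x_{\theta_b}/\theta_b$. By Lemma 2 with $\rho=2\Lambda e^{-b/2}$, the probability of $\mathcal E$ for $\tilde x$ is at most $C(\Lambda+1)\Lambda^{-3}$.

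Let $\sigma$ be the earliest of three times: the time at which regularity fails, the first $\theta_b$ with $b\ge a$ and $|\xi_b-c_b|>r_b$, and $\theta_\Lambda$. Then $\mathcal E\in\F_\sigma$. Consider $s<\sigma$ in the interval that ends at $\theta_b$, and a witness $\mu$ up to $s$. At the start $s_0$ of this interval, $\bar x^\mu_{s_0}$ is within $C\theta_br_b$ of $\E\tilde x_{s_0}$, and hence so is $\bar x^\nu_{s_0}$. If $b\ge1$, then $s_0\ge\theta_b/e$, and (\ref{bil}) gives $\mathsf d(\mu,\nu)\le Cr_b$. If $b=0$, this bound is trivial because $r_0\ge1$. Consequently $|x_s-\bar x^\nu_s|\le C\theta_br_b$.

By (A2), the two drifts differ before $\sigma$ by $B\omega_s$, with $|\omega_s|\le C\theta_b^2r_b^2$. Therefore
\[
\ep^{-2}\int_\tau^{\sigma\vee\tau}|\omega_s|^2ds\le C\ep^{-2}\sum_{b\le\Lambda}\theta_b^5r_b^4\le C.
\]
Indeed, the middle term is at most $C\Lambda^{28}\theta_\Lambda^4$ for $p=2$ and at most $C\ep^{-2}\Lambda^{28}\theta_\Lambda^5$ for $p>2$, and (\ref{short}) applies. By Girsanov's theorem, the density on $\F_\sigma$ of the law of $x$ with respect to that of $\tilde x$ has second moment at most $C$. The Cauchy--Schwarz inequality finishes the proof. $\square$

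\medskip
\noindent\textbf{Lemma 4: The mixture is unpredictable.} \emph{Let $\tau$ be a stopping time of level $a$, let $b\le\Lambda$, and let $\hat c$ be $\F_\tau$-measurable. On the event that $a<b$ and the path is regular up to $\tau$,}
\[
\mathsf Q\big(|\xi_b-\hat c|\le r_b\mid\F_\tau\big)\le C\Lambda^{8m}\exp\Big(-\frac m{2p}(b-pa)\Big).
\]

\emph{Proof.} The conditional density of $\mu$ given $\F_\tau$ is proportional to
\[
\exp\Big(\ep^{-2}\int_0^\tau\bar u^\mu\cdot dh-\tfrac12\ep^{-2}\int_0^\tau|\bar u^\mu|^2ds\Big).
\]
Regularity and $Bh_s=x_s-\int_0^sf(x)$ give $|h_s|\le C\Lambda\theta_a$ for $s\le\tau$. After integration by parts, the Hessian of the exponent in $\mu$ is therefore bounded by $C\Lambda e^a$. The gradient vanishes at a maximizer. So the density is comparable to its maximum on a ball of radius $(\Lambda e^a)^{-1/2}$, and this maximum is at most $C(\Lambda e^a)^{m/2}$.

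Condition also on the increments of $w$ after $\tau$, which are independent of $\mu$ and $\F_\tau$. Continue from $x_\tau$ with these increments under two plans $\mu$ and $\nu$. By Gronwall's inequality, the two states at $\theta_b$ differ by
\[
(\theta_b-\tau)\big[B(\bar u_0^\mu-\bar u_0^\nu)+O(\theta_b\,\mathsf d(\mu,\nu))\big].
\]
Here $\theta_b$ is small and $\tau\le\theta_b/e$. Thus the plans that lead to $|\xi_b-\hat c|\le r_b$ form a set of diameter at most $Cr_b$, and hence of volume at most $Cr_b^m$. Multiplying by the density bound proves the claim. $\square$

\medskip
\emph{Proof of (\ref{goal}).} Fix a $k$-replan policy, and regard its times and coefficients as functions of the path, so that they are also defined under $\mathsf Q$. Let $a_j$ be the level of $\tau_j$, and put $b_j=\min(a_{j+1}-1,\Lambda_j)$. Let $c_{j,b}$ and $r_{j,b}$ be the points and radii of Lemma 3 for the $j$th affine law, with $\Lambda=\Lambda_j$. Define
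\begin{align*}
\mathcal H_j&=\{b_j>a_j,\ \text{regular up to }\tau_j,\ |\xi_{b_j}-c_{j,b_j}|\le r_{j,b_j}\},\\
W_j&=1+\mathbf 1_{\mathcal H_j}\,\Lambda_j^{-8m-2}\exp\Big(\frac m{2p}(b_j-pa_j)\Big).
\end{align*}
On $\mathcal H_j$ we have $\theta_{b_j}<\tau_{j+1}$. Each $W_j$ is measurable with respect to both $\F_{\tau_{j+1}}$ and $\F_{\theta_{\Lambda_k}}$. Summing Lemma 4 over the possible values of $b_j$ gives $\E_{\mathsf Q}[W_j\mid\F_{\tau_j}]\le1+C/\Lambda_j$. Hence $W=\prod_{j\le k}W_j$ satisfies $\E_{\mathsf Q}W\le C$.

Under $\mathsf P$, the path agrees up to $\tau_{j+1}$ with the one obtained by continuing the $j$th law forever. Apply Lemma 3 conditionally on each $\F_{\tau_j}$, and discard the exceptional events, whose total probability is at most $\sum_jC/\Lambda_j\le C/D$. Take a remaining path that is regular up to $\theta_{\Lambda_k}$. Then $\mathcal H_j$ occurs whenever $b_j>a_j$. Since $W_j\ge1$, for every $j$ we have
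\[
\log W_j\ge p^{-j}\Big[\frac m{2p}(b_j-pa_j)-(8m+2)\log\Lambda_j\Big].
\]
(If $b_j\le a_j$, the bracket is negative.) Let $j_*$ be the first index with $b_j=\Lambda_j$. It exists because $\tau_{k+1}=1>\theta_{\Lambda_k}$. Since $a_0=0$ and $b_j=a_{j+1}-1$ for $j<j_*$, the sum telescopes:
\[
\sum_{j\le j_*}p^{-j}(b_j-pa_j)=D-\sum_{j<j_*}p^{-j}\ge D-2.
\]
Also $\sum_jp^{-j}\log\Lambda_j\le C\log D$. So, for a suitable constant $C_1$, the event
\[
\cA=\{\text{not regular up to }\theta_{\Lambda_k}\}\cup\Big\{\log W\ge\frac{mD}{2p}-C_1\log D\Big\}\in\F_{\theta_{\Lambda_k}}
\]
has $\mathsf P(\cA)\ge1-C/D$.

Markov's inequality and (\ref{reg}) give $\mathsf Q(\cA)\le D^Ce^{-mD/(2p)}$. By (\ref{kl}) and $\theta_{\Lambda_k}\le D^{-7}$, a bound of the same form holds for $\mathsf P^*(\cA)$. Data processing gives
\[
\KL(\mathsf P\|\mathsf P^*)\ge\mathsf P(\cA)\log\frac1{\mathsf P^*(\cA)}-\log2.
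\]
This proves (\ref{goal}), and with it (c) and (d). $\square$

\section{T-PFC WITH A DOUBLY EXPONENTIAL SCHEDULE}
This section proves (\ref{upper}) under (A1) alone. Unused replans cost nothing, and $\gamma_k$ is bounded for $k\ge\log_2\ell$, so we may assume $(k+2)\log2\le\ell$.

\subsection{Linear feedback design}
For each $\mu$, choose measurably an orthonormal frame identifying $T_\mu M$ with $\R^m$. Let $X_t$ and $U_t$ be the derivatives of $\bar x_t^\mu$ and $\bar u_t^\mu$ in this frame, so that $U_0\tr U_0=I$. The following lemma, proved in the Appendix, shows that the T-PFC gain treats a displacement along the family of plans as a change of plan.

\medskip
\noindent\textbf{Lemma 5.} \emph{The solution of (\ref{ric}) exists on $(0,1]$. There are matrices $X'_t,U'_t,L_t,L'_t$ such that the square matrix $\cX_t=[X_t\ X'_t]$ satisfies}
\[
\dot\cX=(A+BK^\mu)\cX,\qquad K^\mu\cX=[U\ U'],\qquad \cX_t^{-1}=\begin{bmatrix}L_t/t\\ L'_t\end{bmatrix},\qquad L_tB=U_0\tr+O(t).
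\]
\emph{The matrices $X_t/t,X'_t,U_t,U'_t,L_t,L'_t$ are bounded. All bounds are uniform in $\mu$ and $t$.}

\subsection{Replanning schedule}
Set
\[
\beta=2^{-k-1}\big(\ell-(k+2)\log2\big),\qquad \rho_j=2^{-j-1}e^{-2^j\beta},\qquad t_j=\ep^2/\rho_j^2.
\]
Then
\begin{equation}
t_{k+1}=1,\qquad t_{j+1}\ge4t_j,\qquad \rho_j^2\sqrt{t_{j+1}}=2^{-j}\ep. \label{sched}
\end{equation}
Informally, the noise moves the plan by about $\rho_j$ during phase $j$. The tangent approximation then errs by $\rho_j^2$, at a cost of $\rho_j^4t_{j+1}$, and (\ref{sched}) makes these costs summable. Below, a superscript $j$ refers to the plan $\mu_j$.

\medskip
\noindent\textbf{Algorithm 1.} Choose any $\mu_0\in M$, set $\delta_0=0$, and apply $u_t=\bar u^0_t$ on $[0,t_0)$. For $j=0,\dots,k$:
\begin{enumerate}
\item On $[t_j,t_{j+1})$ apply $u_t=\bar u^j_t+K^j_ty_t$, where $y_t=x_t-\bar x^j_t-\delta_j$.
\item Write $y_t=X^j_tz_t+X'^j_tz'_t$. At time $t_{j+1}$ set $\mu_{j+1}=\mathrm{Exp}_{\mu_j}(z_{t_{j+1}})$ and $\delta_{j+1}=x_{t_{j+1}}-\bar x^{j+1}_{t_{j+1}}$.
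\end{enumerate}
Here $\mathrm{Exp}$ is the Riemannian exponential map of $M$. The law on $[0,t_1)$ is one affine law fixed at time 0, and the update at time 1 serves only the analysis. So this is a $k$-replan policy.

\subsection{Cost of the policy}
\noindent\textbf{Proposition 1.} \emph{Under (A1), Algorithm 1 satisfies (\ref{upper}).}

\emph{Proof.} Let $\|\cdot\|_2$ and $\|\cdot\|_4$ denote moment norms. Put $\chi(r)=\min(r,r^2)$, and note that $\chi(r+r')\le4r^2+2r'$. For all $z\in\R^m$, smoothness and compactness give
\begin{equation}
|\bar u^{\mathrm{Exp}_\mu z}-\bar u^\mu-Uz|_{C^1[0,1]}\le C\chi(|z|),\qquad |\bar x_t^{\mathrm{Exp}_\mu z}-\bar x_t^\mu-X_tz|\le Ct\chi(|z|). \label{exp}
\end{equation}

\emph{1) One phase.} On $[t_j,t_{j+1}]$ we have
\[
dy=\big((A+BK^j)y+q\big)dt+\ep B\,dw,\qquad |q|\le C\big(|\delta_j|+\chi(|y|)\big).
\]
By Lemma 5,
\[
dz=t^{-1}L_t(q\,dt+\ep B\,dw),\qquad dz'=L'_t(q\,dt+\ep B\,dw).
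\]
Both start at zero if $j\ge1$. For $j=0$ we have $\|z_{t_0}\|_4\le C\rho_0$ and $\|z'_{t_0}\|_2\le C\ep\sqrt{t_0}$. Define
\[
\zeta^j_t=z_{t_j}+\ep\int_{t_j}^t s^{-1}(U_0^j)\tr dw_s,\qquad e_t=z_t-\zeta^j_t,\qquad \kappa_j=1+\frac{\|\delta_j\|_2}{\ep\sqrt{t_j}}.
\]
Then $\|\zeta^j_t\|_4\le C\rho_j$, and $\rho_j^2\le\ep/\sqrt t$ during the phase. It follows that
\begin{align*}
\|q_t\|_2&\le C\big(\kappa_j\ep\sqrt t+t\|e_t\|_2+\|z'_t\|_2\big),\\
\|z'_t\|_2&\le C\ep\sqrt t+C\int_{t_j}^t\|q_s\|_2\,ds,\qquad
\|e_t\|_2\le C\ep\sqrt t+C\int_{t_j}^t\|q_s\|_2\,\frac{ds}s.
\end{align*}
Gronwall's inequality gives $\|z'_t\|_2\le C\ep\sqrt t(1+\kappa_jt)+Ct\int_{t_j}^t\|e_s\|_2ds$. Substituting this gives $\|e_t\|_2\le C\kappa_j\ep\sqrt t+C\int_{t_j}^t\|e_s\|_2ds$. A second application of Gronwall's inequality yields
\[
\|e_t\|_2\le C\kappa_j\ep\sqrt t,\qquad \|z'_t\|_2\le C\ep\sqrt t\,(1+\kappa_jt).
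\]

By (\ref{exp}), at $t=t_{j+1}$ we have $|\delta_{j+1}-\delta_j|\le C|z'_t|+Ct(|\zeta^j_t|^2+|e_t|)$. Hence $\kappa_{j+1}\le(\frac12+Ct_{j+1})\kappa_j+C$. Since $\sum_jt_j\le4/3$, all $\kappa_j$ are bounded by one constant. We conclude that
\begin{equation}
\|u_t-\bar u^j_t-U^j_t\zeta^j_t\|_2\le C\ep,\qquad \bar u^{j+1}=\bar u^j+U^j\zeta^j_{t_{j+1}}+\hat r_j, \label{incr}
\end{equation}
where $\big\||\hat r_j|_{C^1}\big\|_2\le C(\rho_j^2+\ep\sqrt{t_{j+1}})$.

\emph{2) Control effort.} We apply (\ref{id}) with the final plan $\nu=\mu_{k+1}$. Let $i(s)$ be the phase containing $s$. For $t$ in phase $j$, summing (\ref{incr}) gives
\[
\bar u^\nu_t-u_t=\ep\int_t^1s^{-1}U_t^{i(s)}(U_0^{i(s)})\tr dw_s+O_{L^2}(\rho_j^2+\ep).
\]
The integrand is adapted, and the matrix product in it has squared Frobenius norm at most $m+Ct$. Therefore
\[
\E|\bar u^\nu_t-u_t|^2\le m\ep^2/t+C\big(\ep^2+\rho_j^4+\ep t^{-1/2}(\rho_j^2+\ep)\big).
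\]
For $t<t_0$, (\ref{incr}) gives $\|\bar u^\nu_t-u_t\|_2\le C\rho_0$. Integrating and using (\ref{sched}), we obtain
\begin{equation}
\E\int_0^1|\bar u^\nu-u|^2dt\le m\ep^2\log(1/t_0)+C\ep^2. \label{effort}
\end{equation}
The same estimates give $\|\bar u^\nu_t-u_t\|_2\le C\ep/\sqrt t$ for all $t$. Hence $\E\|h-\nu\|^2\le C\ep^2$ and $\E|R(\nu,h)|\le C\ep^2$.

\emph{3) Correlation with the noise.} We have $\E\langle\mu_0,w\rangle=0$. Since $\mu_j$ and $\mu_{j+1}$ are known at time $t_{j+1}$,
\[
\E\langle\mu_{j+1}-\mu_j,w\rangle=\E\int_0^{t_{j+1}}(\bar u^{j+1}-\bar u^j)\cdot dw,
\]
where the integral is defined by parts. The term $\hat r_j$ of (\ref{incr}) contributes at most
\[
C(\rho_j^2+\ep\sqrt{t_{j+1}})\sqrt{t_{j+1}}=C\ep(2^{-j}+t_{j+1})
\]
in absolute value. For the other term, condition on $\F_{t_j}$ and use the It\^o isometry. The stochastic integral in $\zeta^j$ contributes
\[
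\ep\,\E\int_{t_j}^{t_{j+1}}\mathrm{tr}\big((U^j_0)\tr U^j_s\big)\frac{ds}s=m\ep\log\frac{t_{j+1}}{t_j}+O(\ep t_{j+1}).
\]
The initial value $z_{t_0}$ contributes $O(\rho_0\sqrt{t_0})=O(\ep)$, because it is independent of the noise after $t_0$. Summing over $j$ gives $\ep\E\langle\nu,w\rangle=m\ep^2\log(1/t_0)+O(\ep^2)$.

Together with (\ref{id}) and (\ref{effort}), this yields $J(u)\le\bar J-\frac m2\ep^2\log(1/t_0)+C\ep^2$. Finally, $\frac12\log(1/t_0)=\ell-\beta-\log2$ and $m\beta\le\gamma_k$. $\square$

\section{EXAMPLE APPLICATION AND DISCUSSION}
\subsection{Leaving a hazard}
Take $n=d\ge2$, $f=0$, $B=I$ and $l=0$. As terminal cost take an exponential barrier of the kind used in \cite{tpfc}, namely $\phi(x)=\Gamma e^{-|x|^2/2}$ with $\Gamma>1$. Then
\[
I(h)=\tfrac12\int_0^1|\dot h-h_1|^2dt+\tfrac12|h_1|^2+\phi(h_1).
\]
The plans are the straight lines to the sphere of radius $y_*=\sqrt{2\log\Gamma}$. The radial second derivative of $\frac12|y|^2+\phi(y)$ there is $y_*^2>0$. So (A1) and (A2) hold, with $m=n-1$ and type 2.

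Let $V$ be the deterministic value function. NMPC with a shrinking horizon and continuous re-solving applies $u=-\nabla V$.

\medskip
\noindent\textbf{Proposition 2.} \emph{In this example, the loss of NMPC is $O(\ep^2)$.}

\emph{Proof.} At distance $r=|x|>0$ from the origin, the optimal endpoint lies on the ray through $x$. Its radius $y$ is the unique positive root of
\[
r=y\big(1-(1-t)\Gamma e^{-y^2/2}\big).
\]
The right side has positive derivative at this root. So $V$ is smooth for $x\ne0$, and the control is radial with bounded speed $v=\Gamma ye^{-y^2/2}\ge0$. The implicit function theorem at $(t,r,y)=(0,0,y_*)$, together with boundedness of $v$, gives $|v-y_*|\le C(t+r)$ everywhere.

The drift is bounded, so the closed loop is well defined by Girsanov's theorem and avoids the origin for $t>0$. From $|x_t|\le\int_0^tv\,ds+\ep|w_t|$ we get first $\E|x_t|\le C(t+\ep\sqrt t)$, and then $\E|x_t|\le y_*t+Ct^2+C\ep\sqrt t$.

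Since $V(t,\cdot)$ is an infimum of translates of $\phi$ plus constants, $V_{rr}\le C$. Thus $\nabla\cdot\nabla V\le C-mv/r\le C$. Moreover $v/r\ge(y_*-Ct)/r-C$. For $\ep^2\le t\le c$, Jensen's inequality now gives
\[
\E\,\nabla\cdot\nabla V(t,x_t)\le-m/t+C+C\ep t^{-3/2}.
\]
By It\^o's formula, the cost of NMPC is $\bar J+\frac{\ep^2}2\E\int_0^1\nabla\cdot\nabla V\,dt\le\bar J-m\ep^2\ell+C\ep^2$. Theorem 1(a) completes the proof. $\square$

\subsection{Discussion and comparison of methods}
\noindent\textbf{Comparison:} Tracking one plan with a gain bounded independently of $\ep$, as with a fixed LQR design, costs $\bar J+O(\ep^2)$ by (\ref{id}). In the example, the losses divided by $m\ep^2\log(1/\ep)$ therefore have the following limits as $\ep\to0$.
\begin{center}
\begin{tabular}{|l|c|}\hline
Open loop, or fixed bounded tracking gain & $1$\\\hline
Algorithm 1 without replanning & $1/2$\\\hline
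Algorithm 1, or the best policy, with $k$ replans & $2^{-k-1}$\\\hline
NMPC & $0$\\\hline
\end{tabular}
\end{center}
On this problem, coming within $O(\ep^2)$ of NMPC takes $\log_2\log(1/\ep)+O(1)$ replans.

\noindent\textbf{Triggers:} The lower bound allows every stopping rule, while Algorithm 1 uses a fixed clock. Under (A1), (A2) and type 2, event triggering therefore cannot improve the leading term. For fixed $k$, all replanning times of Algorithm 1 tend to zero with $\ep$.

\noindent\textbf{Limitations:}
1) A manifold of optimal plans is a special situation, typically caused by symmetry. Changing the terminal cost by at most $\eta$ changes $\Delta_k$ by at most $2\eta$, so the bounds survive asymmetries of size $O(\ep^2)$. We make no claim for a fixed asymmetry.
2) We assume continuous time, constant $B$, matched noise and no hard constraints. The car and quadrotor models of \cite{tpfc} are not covered.
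3) Algorithm 1 needs $\ep$ and the family $M$. It selects a new member of $M$ instead of re-solving from the current state.
4) The budget $k$ holds on every path. We do not treat a budget in expectation.

\section{CONCLUSION}
For matched actuator noise, actuated nonlinearity and a nondegenerate manifold of plans curved in every direction, each replan halves the leading loss of the best piecewise affine policy. The T-PFC gain attains this trade-off on a fixed schedule. The number of replans needed for a loss of order $\ep^2$ grows without bound as the noise vanishes, but only as $\log_2\log(1/\ep)$. Singular sets of plans and unmatched noise remain open.

\section*{APPENDIX}
\noindent\textbf{Proof of Lemma 1:} We use two consequences of Schilder's theorem \cite{dz}.

(i) For closed $F\subset\Omega$, $\limsup_{\ep\to0}\ep^2\log\int_Fe^{-\Phi/\ep^2}d\mathsf W\le-\inf_FI$.

(ii) Suppose that $g$ is continuous and homogeneous of degree two on $\Omega$, and that $g\le\vartheta\|\cdot\|_H^2$ on $H$ with $0<\vartheta<\frac12$. Then $\E e^{g(w)}<\infty$, because $\Pr(g(w)\ge s)\le e^{-s/(2\vartheta)+o(s)}$.

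Let $\Pi_\mu$ be the $H$-orthogonal projection onto $T_\mu M$. Tangent vectors are smooth paths, so $\Pi_\mu$ extends continuously to $\Omega$, smoothly in $\mu$. The operator $D^2I(\mu)+\Pi_\mu$ is the identity plus a compact operator, and it is positive by (A1). It is therefore coercive, uniformly in $\mu$. Hence, for some small $\eta>0$,
\[
g_\mu(v):=-\tfrac12D^2\Phi(\mu)[v,v]-\tfrac12\|\Pi_\mu v\|_H^2+\eta\|v\|^2\le(\tfrac12-3\eta)\|v\|_H^2\quad\text{on }H.
\]
Apply (ii) to $(1+\eta)(g_\mu+2\eta\|\cdot\|^2)$ at the points of a fine finite net of $M$. By continuity in $\mu$,
\begin{equation}
\sup_\mu\E\exp\big((1+\eta)(g_\mu(w)+\eta\|w\|^2)\big)<\infty. \label{int}
\end{equation}
Choose $r_1>0$ so that $R(\mu,\mu+v)\ge\frac12D^2\Phi(\mu)[v,v]-\eta\|v\|^2$ whenever $\|v\|\le r_1$.

\emph{Localization.} Let $\mathcal T=\{h:\inf_{\mu\in M}\|h-\mu\|<r\}$, with $r$ small. The sublevel sets of $I$ are compact in $\Omega$. By (i), the complement of $\mathcal T$ contributes at most $e^{-(\bar J+c)/\ep^2}$, which is within the claimed bound because $t\ge\ep^2$.

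For $h\in\mathcal T$, take $\nu\in M$ with $\|h-\nu\|<r$, and let $\hat\mu$ maximize $\langle\mu,h\rangle-\frac12\|\mu\|_H^2$ over $M$. Then $\Pi_{\hat\mu}(h-\hat\mu)=0$, and
\[
\tfrac12\|\hat\mu-\nu\|_H^2\le\langle\hat\mu-\nu,h-\nu\rangle\le Cr\|\hat\mu-\nu\|_H.
\]
The last step uses that, on $M$, the $C^1$ distance between controls is comparable to the $H$ distance. Thus $\|h-\hat\mu\|\le Cr\le r_1/2$. The map $\mu\mapsto\Pi_\mu(h-\mu)$ is Lipschitz, uniformly in $h\in\mathcal T$. Considering a ball of radius $c\ep$ around $\hat\mu$, we obtain
\[
\mathbf 1_{\mathcal T}(h)\le C\ep^{-m}\int_M\mathbf 1\{\|h-\mu\|\le r_1,\ \|\Pi_\mu(h-\mu)\|_H\le\ep\}\,d\mu.
\]
The Cameron--Martin shift $h=\mu+\ep w$ turns the weight $e^{-\Phi/\ep^2}$ into $e^{-(\bar J+R(\mu,h))/\ep^2}$. On the set in braces, $-R/\ep^2\le g_\mu(w)+\frac12$. So $\cA\cap\mathcal T$ contributes at most
\begin{equation}
C\ep^{-m}e^{-\bar J/\ep^2}\int_M\E\big[\mathbf 1_{\cA}(\mu+\ep w)\,e^{g_\mu(w)}\big]d\mu. \label{fp}
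\end{equation}

\emph{Separating past and future.} Write $w=w'+w''$, where $w'_s=w_{s\wedge t}$. The two parts are independent. By H\"older's inequality and (\ref{int}), the event $\|w'\|>1$ contributes at most $Ce^{-c/t}$ to the expectation in (\ref{fp}). For $\|v\|,\|v'\|\le1$ we have
\[
g_\mu(v+w'')\le g_\mu(v'+w'')+\eta\|v'+w''\|^2+C.
\]
Exponentiate, take expectations, and average over $v'=w'$ on the event $\|w'\|\le1$, whose probability is at least $c$. By (\ref{int}), $\sup_{\|v\|\le1}\E e^{g_\mu(v+w'')}\le C$. The indicator in (\ref{fp}) is almost surely a function of $w'$. Conditioning on $w'$ therefore bounds the remaining part of the integral by $C\mathsf Q(\cA)$. $\square$

\medskip
\noindent\textbf{Proof of Lemma 2:} The manifold $N_0=f(0)+BM_0$ has type $p$ in $\R^n$. For small $t$, we have $N_t=\Theta_t(N_0)$ for a smooth family of diffeomorphisms of $\R^n$ with $\Theta_0=\mathrm{id}$. Given $y\in N_0$ and a unit vector $v$, take $\psi$ and $i$ from the definition of type, and put $\psi_t=\psi\circ\Theta_t^{-1}$. Then $\psi_t$ vanishes on $N_t$ near $y$. Also $|\partial^i_{v'}\psi_t|\ge c$ on a ball around $y$, for $v'$ near $v$ and $t$ small.

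The one-dimensional sublevel estimate \cite{ccw} states that $|g^{(i)}|\ge1$ on an interval implies $|\{|g|\le\rho\}|\le C_i\rho^{1/i}$. Apply it on a finite cover of $N_0\times S^{n-1}$. For small $\rho$, every line then meets the $\rho$-neighborhood of $N_t$ in a set of length at most $C\rho^{1/p}$. Since $N_t$ is bounded, the length is at most $C(\rho^{1/p}+\rho)$ for every $\rho$.

Let $\sigma^2$ be the largest eigenvalue of the covariance of $\xi$. The case $\sigma=0$ is trivial. Conditioning on the other principal components gives $\Pr(\mathrm{dist}(\xi,N_t)\le\rho)\le C(\rho^{1/p}+\rho)/\sigma$. Markov's inequality gives $\Pr(|\xi-\E\xi|>r)\le\sqrt n\,\sigma/r$. The probability of the intersection is at most the geometric mean of these two bounds. $\square$

\medskip
\noindent\textbf{Proof of Lemma 5:} Solve the linearized state and co-state equations
\[
\dot\cX=A\cX-BB\tr\cG,\qquad -\dot\cG=A\tr\cG+S\cX,\qquad \cX_1=I,\quad\cG_1=\nabla^2\phi.
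\]
Differentiating $\cG\tr\cX$ gives
\begin{equation}
\cG_t\tr\cX_t=\nabla^2\phi+\int_t^1\big(\cX\tr S\cX+\cG\tr BB\tr\cG\big)ds, \label{sym}
\end{equation}
so this matrix is symmetric. For $v\in H$ with linearized state $\delta x$, the second variation is
\[
D^2I(\mu)[v,v]=\delta x_1\tr\nabla^2\phi\,\delta x_1+\int_0^1\big(\delta x\tr S\,\delta x+|\dot v|^2\big)ds.
\]
Its kernel consists of the paths with $\dot v=-B\tr\cG y$ for $y\in\ker\cX_0$, and these have $\delta x=\cX y$. By (A1), $\dim\ker\cX_0=m$.

Suppose that $\cX_ty=0$ for some $t>0$. Put $\dot v=0$ before $t$ and $\dot v=-B\tr\cG y$ after $t$. By (\ref{sym}), $D^2I(\mu)[v,v]=0$. Since $D^2I(\mu)\ge0$, it follows that $v\in T_\mu M$. But $\dot v_0=0$, so the embedding condition gives $v=0$, and hence $y=\delta x_1=0$. Thus $\cX_t$ is invertible for $t>0$, and $P=\cG\cX^{-1}$ solves (\ref{ric}).

Multiply $\cX$ and $\cG$ on the right by a constant invertible matrix. Choose its first $m$ columns in $\ker\cX_0$ to represent the frame, and the others to be an orthonormal basis of $(\ker\cX_0)^\perp$. Then $\cX=[X\ X']$ and $K^\mu\cX=-B\tr\cG=[U\ U']$. The matrix $\cG\tr\cX$ remains symmetric, and $X'_0$ is injective.

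Let $\Xi$ be the first $m$ columns of $\cG_0$, so that $U_0=-B\tr\Xi$. Symmetry and $X_0=0$ give $\Xi\tr X'_0=0$. The matrix $X_t/t$ extends smoothly to $t=0$ with value $BU_0$, and $-\Xi\tr BU_0=U_0\tr U_0=I$. So $[X_t/t\ \ X'_t]$ is invertible on all of $[0,1]$. Let $L_t$ and $L'_t$ be the block rows of its inverse. Then $L_0=-\Xi\tr$, which gives $L_0B=U_0\tr$. The bounds are uniform because the orthonormal frame bundle of $M$ is compact. $\square$

\medskip
\noindent\textbf{Analytic data give finite type:} Integrating the state equation and (\ref{pmp}) backward from an endpoint $y$ defines an analytic map $y\mapsto x_0$ near the optimal endpoints. At those endpoints it vanishes, and its differential $\cX_0$ has rank $n-m$. They form an $m$-dimensional manifold, which must therefore coincide locally with the zero set of $n-m$ analytic functions with independent differentials. Hence $M_0$ is an analytic manifold.

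Suppose that no finite order works at some pair $(y,v)$. Then the local analytic defining functions of $M_0$ vanish along the line $y+\R v$, so $M_0$ contains a segment of it. Since $M_0$ is closed and analytic, it contains the whole line, which contradicts compactness. The condition $\partial_v^i\psi(y)\neq0$ is open in $(y,v)$, so compactness gives a common $p$. $\square$

\end{document}
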